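# Network Recovery for Hawkes Processes from Binned Counts in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multivariate Hawkes processes are a standard model for learning which types of events trigger which others. Often the events are only counted in time bins that are too wide to separate a cause from its effect. The methods designed for this regime rely on nonconvex fitting or local search and have no bounds on running time or sample size. We give an algorithm that first converts empirical cumulants into moment equations for the rows of the branching matrix, and then shrinks an interval around each entry by semidefinite programming. Suppose that the event rates and mean cascade sizes are bounded above and the baseline rates are bounded below. For every such network on $d$ nodes, the algorithm runs in polynomial time and estimates all entries to within $\epsilon$ from an observation of length $\mathrm{poly}(\tau/\epsilon)\log d$, where $\tau$ bounds the bin width and the mean delays. The network need not be acyclic, sparse or generic, and the kernels are unknown. The dependence of the observation length on $d$ is optimal.

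## I. Introduction

In a multivariate Hawkes process [1], events of $d$ types trigger one another. The entry $G_{ab}$ of the branching matrix $G\in\mathbb R_+^{d\times d}$ is the mean number of type-$a$ events directly triggered by one type-$b$ event. The support of $G$ is the Granger causality graph of the process [2]. When the timing of events is available, the network can be learned in high dimension. There are guarantees for the Lasso [3], and Mossel and Sridhar [4] recover graphs of bounded degree from an observation of length $\mathrm{polylog}(d)$, allowing some imprecision in the event times. The observation time needed for recovery is also studied in [5].

Many data sets contain only counts per bin, and the order of events within a bin is lost. Estimators for count data typically let the bin width tend to zero [6] or fit a parametric kernel [7]. Two works are closer to ours. Achab et al. [8] match integrated cumulants up to order three, which do not depend on the delays. Their estimator is a global minimizer of a nonconvex polynomial. Their consistency theorem is asymptotic and assumes that the moment equations have a unique solution (see [9] on local identification from these cumulants). Qiao et al. [10] ask whether the graph can be learned when causes and effects share a bin. They prove identifiability for acyclic graphs under faithfulness and search for the graph by hill climbing. To our knowledge, it has been open whether a general network can be learned from such counts in polynomial time, or even from a number of bins polynomial in $d$.

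### A. Main Contributions

We use the cluster representation of the process [11]. Immigrants of type $b$ arrive on $\mathbb R$ as a Poisson process of rate $\mu_b$. Every type-$b$ event independently has a $\mathrm{Poisson}(G_{ab})$ number of type-$a$ children. Each child follows its parent after an independent delay, whose law on $[0,\infty)$ is unknown and may depend on $(a,b)$.

The spectral radius of $G$ is less than one, and $\Lambda=(I-G)^{-1}\mu$ is the vector of event rates. We assume that, for a constant $B\ge2$ and all $a,b$,
$$\mu_a\ge 1/B,\qquad \Lambda_a\le B,\qquad \sum_c[(I-G)^{-1}]_{cb}\le B. \tag{1}$$
The last sum is the mean size of a cascade started by one type-$b$ event. Every stable network with positive baseline rates satisfies (1) for some $B$. We observe the number of events of each type in equal bins that partition $[0,T)$. A number $\tau\ge1$ bounds the bin width and every mean delay.

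We prove that, for each fixed $B$, an observation of length $T=\mathrm{poly}(\tau/\epsilon)\log d$ suffices to estimate every entry of $G$ to within $\epsilon$ in polynomial time (Theorem 10). We also show that $T=\Omega(\epsilon^{-2}\log d)$ is necessary. All delays may be zero, in which case the bins are independent and carry no information about order.

The cumulants give moment equations for the rows of a rescaled copy $P$ of $G$. The difficulty is that an equation for a pair of types also involves every other row. We handle the other rows in two ways. In coordinates given by $(I-P)^{-1}$, they contribute only at second order and with a fixed sign, which lets us refine a row that has a large entry. Repeated contraction along the indicator of a neighborhood nearly cancels them, which lets us refine a row whose entries are all small. Together, the two arguments halve the error in each round of a convex relaxation, using cumulants of an order that depends only on $B$.

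### B. Notations

For a matrix, $\|\cdot\|_1$, $\|\cdot\|_\infty$ and $\|\cdot\|_{\max}$ denote the largest absolute column sum, row sum and entry. The unit vectors are $e_a$. Inequalities, minima and exponentials of arrays are entrywise. For $S\subseteq[d]$ we write $q(S)=\sum_{b\in S}q_b$ and $P_a(S)=\sum_{b\in S}P_{ab}$. For a polynomial $f$, $\|f\|$ is the sum of the absolute values of its coefficients. The letter $C$ denotes a constant that may change from line to line. In Section II it depends only on $B$ and on the largest cumulant order $N$. In Section III it depends only on $B$.

## II. Cumulant Methods

In this section, we derive a linear functional $\mathcal L$ from the cumulants and estimate it with an observation length that is logarithmic in $d$.

### A. The Derivation of $\mathcal L$

Let $\mathbb E_b$ denote expectation over a cluster with a root of type $b$, and put $\mathbb M=\sum_b\mu_b\mathbb E_b$. Let $Z\in\mathbb N^d$ count the events of the cluster by type, and let $|Z|$ be its size. The integrated cumulants [12] are the nonnegative symmetric tensors $\mathcal K_j=\mathbb M[Z^{\otimes j}]$. In particular, $\mathcal K_1=\Lambda$.

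**Lemma 1.** *Let $\theta_0=1/(4B^3)$. Then $\mathbb M[Z_ae^{\theta_0|Z|}]\le C(B)$ for every $a$. Consequently, the sum of the entries of $\mathcal K_j$ with one index fixed is at most $C(B,j)$.*

*Proof.* Let $v_b=\mathbb E_b|Z|$, so that $v=\mathbf 1+G^Tv$ and $1\le v\le B$. Let $u_b^{(n)}$ be $\log\mathbb E_be^{\theta_0|Z|}$ for the cluster cut to its first $n$ generations. Then $u^{(0)}=0$ and $u^{(n+1)}=\theta_0\mathbf 1+G^T(e^{u^{(n)}}-\mathbf 1)$. If $u^{(n)}\le2\theta_0v$, the inequality $e^x-1\le x+x^2$ on $[0,1]$ gives
$$u^{(n+1)}\le\theta_0\mathbf 1+2\theta_0(1+2\theta_0B)(v-\mathbf 1)\le2\theta_0v.$$
Hence $\mathbb E_be^{\theta_0|Z|}\le e^{1/(2B^2)}$.

Now sum over the ancestral lines of the type-$a$ events. Because offspring are Poisson, each event on a distinguished line carries an independent ordinary cluster (Mecke's formula). Thus
$$\mathbb M[Z_ae^{\theta_0|Z|}]\le\sum_{n\ge0}e^{(n+1)/(2B^2)}(G^n\mu)_a.$$
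The series is at most $C(B)$, since $\mu\le\Lambda$ and $G\Lambda=\Lambda-\mu\le(1-B^{-2})\Lambda$. The sum in the last claim equals $\mathbb M[Z_a|Z|^{j-1}]$. ∎

Define $P_{ab}=G_{ab}\Lambda_b/\Lambda_a$, and let $p_a$ be the $a$-th row of $P$. By (1),
$$\|P\|_\infty\le1-B^{-2},\qquad \|(I-P)^{-1}\|_1\le B^3. \tag{2}$$
For a polynomial $f$ in $q\in\mathbb R^d$, set
$$\mathcal T_cf(q)=f(q)+\nabla f(q)^T(e_c-q),\qquad \mathcal L_{\Lambda,P}(f)=\sum_c\Lambda_c\,\mathcal T_cf(p_c).$$
Let $\psi(\theta)=\mathbb M[e^{\theta^TZ}-1]$, whose derivatives at zero are the $\mathcal K_j$, and let $\psi^*$ be its Legendre transform. The next lemma expresses $\mathcal L$ through the cumulants. The formula for $\psi^*$ in its proof is the multitype form of the rate function in [13].

**Lemma 2.** *We have $\nabla^2\psi^*(\Lambda)=\mathcal K_2^{-1}=\Omega:=(I-G)^T\mathrm{Diag}(\Lambda)^{-1}(I-G)$. For $j\ge2$,*
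$$\mathcal L_{\Lambda,P}(q_{a_1}\cdots q_{a_j})=\Lambda_{a_1}1\{a_1=\dots=a_j\}-\frac{(-1)^j}{(j-2)!}\Big(\prod_i\Lambda_{a_i}\Big)\partial_{a_1}\cdots\partial_{a_j}\psi^*(\Lambda). \tag{3}$$
*The tensor $\nabla^j\psi^*(\Lambda)$ is a signed sum over trees with $j$ labeled leaves and internal degrees at least three. Each tree contributes the contraction in which edges carry $\Omega$ and internal vertices of degree $i$ carry $\mathcal K_i$.*

*Proof.* For $\theta$ near zero, put $e^{u_b}=\mathbb E_be^{\theta^TZ}$. Then $\theta=u-G^T(e^u-\mathbf 1)$ and $\psi=\mu^T(e^u-\mathbf 1)$. Differentiating in $u$ shows that $x=\nabla\psi(\theta)$ satisfies $x_a=e^{u_a}(\mu+Gx)_a$. So $\theta$ is an analytic function of $x$ near $\Lambda$, and
$$\psi^*(x)=\theta^Tx-\psi=\sum_a\Big[x_a\log\frac{x_a}{(\mu+Gx)_a}-x_a+(\mu+Gx)_a\Big].$$
Its Hessian at $\Lambda$ is $\Omega$. Substitute $x_a=\Lambda_a(1+y_a)$, so that $(\mu+Gx)_a=\Lambda_a(1+p_a^Ty)$. The part of degree $j$ in $y$ is
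$$\frac{(-1)^j}{j(j-1)}\sum_a\Lambda_a\big[y_a^j-jy_a(p_a^Ty)^{j-1}+(j-1)(p_a^Ty)^j\big].$$
The sum equals $\sum_a\Lambda_ay_a^j-\mathcal L_{\Lambda,P}((q^Ty)^j)$, and comparing coefficients gives (3).

The tree expansion follows by differentiating $\nabla^2\psi^*(x)=(\nabla^2\psi(\theta(x)))^{-1}$ repeatedly. Differentiating a vertex attaches a new leaf to it. Differentiating an edge inserts a vertex with a new leaf and changes the sign. ∎

### B. Bounding the Estimation Error

**Lemma 3.** *Let $\zeta,\delta\in(0,1/2]$ and $T\ge(\tau/\zeta)^C\log(2d/\delta)$. In polynomial time we can compute symmetric tensors $\hat{\mathcal K}_1,\dots,\hat{\mathcal K}_N$ such that, with probability at least $1-\delta$, all of them satisfy $0\le\hat{\mathcal K}_j\le\mathcal K_j\le\hat{\mathcal K}_j+\zeta$.*

*Proof.* Let $X$ be the count vector of a window of length $h\ge1$ made of whole bins. Let $\ell$ be the duration of a cluster. Given the family tree, the mean of $\ell$ is at most $\tau|Z|$.

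By Campbell's formula, the joint cumulant of $X_{a_1},\dots,X_{a_j}$ is $\mathbb M[\sum(h-\text{span})_+]$. The sum runs over tuples of events of types $a_1,\dots,a_j$ in the cluster, and the span is the time between the first and last event of the tuple. This cumulant differs from $h[\mathcal K_j]_{a_1\dots a_j}$ by at most $\mathbb M[Z_{a_1}|Z|^{j-1}\ell]\le C\tau$. Choose $h$ of order $\tau/\zeta$ so that $C\tau/h\le\zeta/4$. Moments of $X$ of order $j\le2N$ are at most $Ch^j$.

Take $L$ batches of $n$ windows, with consecutive windows separated by gaps of length $g=C_1nh\lceil\tau\rceil$, where $C_1$ is a large integer. Estimate the mean of $Y=X_{a_1}\cdots X_{a_j}$ by the median of its $L$ batch averages.

Call a cluster long if $\ell>g$, and let $Y'$ be $Y$ computed without the long clusters. The copies of $Y'$ in different windows are independent. Lemma 1 and Markov's inequality give $\Pr(Y\ne Y')\le Ch\tau/g\le C/n$. By Cauchy–Schwarz, $|\mathbb EY-\mathbb EY'|\le Ch^j/\sqrt n$. Chebyshev's and Hoeffding's inequalities now show that at least $0.7L$ batch averages of $Y'$ are within $Ch^j/\sqrt n$ of $\mathbb EY$, except with probability $e^{-L/C}$.

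Let $V$ count the events of types $a_1,\dots,a_j$ that lie in the windows and belong to long clusters. The Poisson exponential formula gives
$$\log\mathbb Ee^{\theta_0V/2}\le\frac{\theta_0}2\,nLh\sum_i\mathbb M\big[Z_{a_i}e^{\theta_0|Z|/2}1\{\ell>g\}\big]\le \frac{CL}{C_1}.$$
For large $C_1$, we get $V<L/10$ except with probability $e^{-L/C}$. Replacing $Y'$ by $Y$ changes at most $V$ batches, so the median has error at most $Ch^j/\sqrt n$.

Take $L=\lceil C\log(2d/\delta)\rceil$ and a union bound over the monomials of degree at most $N$. Convert the moments to cumulants and divide by $h$. With $n=\lceil Ch^{2N}/\zeta^2\rceil$, every entry has error at most $\zeta/2$. Subtract $\zeta/2$ and take positive parts. The total length used is at most $nL(h+g)$. ∎

We next pass from the cumulants to $\mathcal L$. We also obtain a summable envelope $U$ for $P$.

**Lemma 4.** *There is $A\ge2B^2$, depending only on $B$, with the following property. Under the conditions of Lemma 3, with a larger $C$, we can compute in polynomial time $\lambda\in[1/B,B]^d$, $U\in[0,1]^{d\times d}$ and numbers $\hat{\mathcal L}_\alpha$. With probability at least $1-\delta$, these and $P^\circ=\min(P,U)$ satisfy*

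1. *$\|U\|_1\le A$, $\|(I-P^\circ)^{-1}\|_1\le A$ and $\|P^\circ\|_\infty\le1-2/A$;*
2. *$\max_a|\lambda_a-\Lambda_a|\le\zeta$ and $\|P-P^\circ\|_{\max}\le\zeta$;*
3. *$|\hat{\mathcal L}_\alpha-\mathcal L_{\lambda,P^\circ}(q^\alpha)|\le\zeta$ for all monomials $q^\alpha$ with $2\le|\alpha|\le N$.*

*Proof.* It suffices to obtain errors $C\zeta$ and then rescale $\zeta$. Let $\lambda$ be $\hat{\mathcal K}_1$ clipped to $[1/B,B]$, and let $U=\min(1,B\hat{\mathcal K}_2)$. Lemma 2 and nonnegativity give $[\mathcal K_2]_{ab}\ge G_{ab}\Lambda_b\ge P_{ab}/B$. The first two claims follow from this, Lemma 1 and (2).

We estimate $\Omega$ by a linear program, as in [14]. By (1), $\|\Omega\|_1\le C_0$ for a constant $C_0=C_0(B)$. Find a symmetric $\hat\Omega$ with $\|\hat\Omega\|_1\le C_0$ and $\|\hat{\mathcal K}_2\hat\Omega-I\|_{\max}\le C_0\zeta$. The matrix $\Omega$ is feasible. Since $\hat\Omega-\Omega=\Omega(\mathcal K_2\hat\Omega-I)$, we have $\|\hat\Omega-\Omega\|_{\max}\le2C_0^2\zeta$.

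Define $\hat{\mathcal L}_\alpha$ by substituting $\lambda,\hat\Omega,\hat{\mathcal K}_i$ in Lemma 2. To bound the error of one tree, replace its factors one at a time. The difference in the replaced factor is entrywise at most $C\zeta$. Removing that factor leaves components that each contain a leaf, whose index is fixed. Every remaining factor, true or estimated, has absolute sum at most $C$ when one index is fixed. Summing each component toward one of its leaves therefore costs at most $C$. Hence $|\hat{\mathcal L}_\alpha-\mathcal L_{\Lambda,P}(q^\alpha)|\le C\zeta$.

Finally, $\mathcal T_cq^\alpha=\partial_cq^\alpha-(|\alpha|-1)q^\alpha$. The first term is nonzero for at most $N$ indices $c$. The second has at least two factors, so after one of them is changed, another is still summable over $c$. Thus replacing $(\Lambda,P)$ by $(\lambda,P^\circ)$ changes $\mathcal L(q^\alpha)$ by at most $C\zeta$. ∎

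## III. Interval Tightening

In this section, we work on the event of Lemma 4 and **write $P$ for $P^\circ$**. We set $R=(I-P)^{-1}$ and $\rho=1-1/A$. We first describe a round of the algorithm and then show that it improves every row.

### A. A Convex Formulation

We maintain closed intervals with $P_{cb}\in\mathcal I_{cb}\subseteq[0,U_{cb}]$. They define polytopes
$$\mathcal Q_c=\{q:\ q_b\in\mathcal I_{cb}\text{ for all }b,\ \ q([d])\le\rho\}.$$
We use a moment relaxation in the sense of [15]. A *pseudo-expectation* on $\mathcal Q_c$ is a linear functional $\tilde{\mathbb E}_c$ on polynomials of degree at most $N$ such that $\tilde{\mathbb E}_c1=1$ and $\tilde{\mathbb E}_c[g^2\ell_1\cdots\ell_n]\ge0$. Here $g$ is any polynomial, $n\ge0$, the $\ell_i\ge0$ are defining inequalities of $\mathcal Q_c$ (repetitions allowed), and the total degree is at most $N$. A family $(\tilde{\mathbb E}_c)_{c\in[d]}$ is *feasible* if
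$$\Big|\sum_c\lambda_c\tilde{\mathbb E}_c[\mathcal T_cq^\alpha]-\hat{\mathcal L}_\alpha\Big|\le2\zeta,\qquad 2\le|\alpha|\le N. \tag{4}$$
Evaluation at the rows $p_c$ is feasible.

A *round* is a bound-tightening step of the kind used in global optimization. For each $(a,b)$, we compute an interval that contains all feasible values of $\tilde{\mathbb E}_a[q_b]$ and whose endpoints are within $\zeta$ of the extreme values. We then intersect $\mathcal I_{ab}$ with it. The new interval still contains $P_{ab}$.

A round consists of $2d^2$ semidefinite programs of size $d^{O(N)}$. Their variables, the pseudo-moments, lie in $[-1,1]$ by Lemma 5 below. After we eliminate coordinates whose interval is a point, each $\mathcal Q_c$ has nonempty interior, because $\|P\|_\infty<\rho$. Mixing evaluation at $p_c$ with a small multiple of the uniform law on $\mathcal Q_c$ shows that the feasible set contains a ball whose radius has polynomial bit length. The ellipsoid method [16] therefore performs a round in polynomial time.

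**Lemma 5.** *The following hold whenever the degrees are at most $N$. Here $\ell,\ell_i$ are arbitrary affine functions.*

1. *$|\tilde{\mathbb E}_c[\ell_1\cdots\ell_n]|\le\prod_i\max_{\mathcal Q_c}|\ell_i|$.*
2. *If $\varphi$ is a univariate polynomial and $\varphi(\ell)\ge0$ on $\mathcal Q_c$, then $\tilde{\mathbb E}_c\varphi(\ell)\ge0$.*
3. *$(\tilde{\mathbb E}_c[fg])^2\le\tilde{\mathbb E}_c[f^2]\,\tilde{\mathbb E}_c[g^2]$.*

*Proof.* By Farkas' lemma, the defining positivity extends to all affine functions that are nonnegative on $\mathcal Q_c$. For the first claim, rescale so that $|\ell_i|\le1$. Then $1\pm\prod_i\ell_i$ is the average of $\prod_i(1+s_i\ell_i)$ over the sign vectors with $\prod_is_i=\pm1$.

The second claim follows from the first if $\ell$ is constant on $\mathcal Q_c$. Otherwise we use the Markov–Lukács theorem [17]: a polynomial nonnegative on $[z_0,z_1]$ is a sum of squares multiplied by $1$, $z-z_0$, $z_1-z$ or $(z-z_0)(z_1-z)$, with no increase in degree. The third claim is Cauchy–Schwarz for a positive semidefinite form. ∎

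Our induction requires more accuracy in rows with large entries. For $t\in(0,1]$, put
$$\sigma_c=\max_bP_{cb},\qquad \omega_c=\omega_c(t)=\frac{t^6}{\max(t,\sigma_c)^5}\in[t^6,t].$$
The intervals are *$t$-tight* if every point of $\mathcal I_{cb}$ is within $\omega_c$ of $P_{cb}$, for all $c,b$.

For the rest of this section, we assume that the intervals are $t$-tight and that $\zeta\le(t/2)^N$. We fix a feasible family and put $Q_{cb}=\tilde{\mathbb E}_c[q_b]$. Define
$$\mathcal D(f)=\sum_c\lambda_c\big(\tilde{\mathbb E}_c[\mathcal T_cf]-\mathcal T_cf(p_c)\big).$$
If $f$ is affine, then $\mathcal T_cf$ is constant and $\mathcal D(f)=0$. So (4) gives
$$|\mathcal D(f)|\le3\zeta\|f\|\qquad(\deg f\le N). \tag{5}$$
Every $f$ used below has $\deg f\le n_0$ and $\|f\|\le(2/t)^{n_0}$ for a constant $n_0$ that is fixed before $N$ and does not depend on $d$ or $t$. By choosing $N$ last, we make (5) smaller than any prescribed power of $t/2$. We call such terms *negligible*.

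### B. Lemmas for Rows with a Large Entry

For $m\in\mathbb R^d$ with $\|m\|_1\le6$, put
$$y=Rm,\qquad\gamma_c=p_c^Ty,\qquad D_c(q)=(q-p_c)^Ty.$$
Then $y_c=\gamma_c+m_c$ and $\|y\|_1\le6A$. Hence $|\gamma_c|\le6A\sigma_c$, and $|D_c|\le6A\omega_c$ on $\mathcal Q_c$. With $\Delta=(Q-P)R$, we have $\tilde{\mathbb E}_cD_c=(\Delta m)_c$.

Take $f(q)=F(q^Ty)$, where $F''=\varphi$ is a univariate polynomial. The derivative of $F(z)+F'(z)(y_c-z)$ is $\varphi(z)(y_c-z)$, so
$$\mathcal D(f)=\sum_c\lambda_c\tilde{\mathbb E}_c\int_0^{D_c}(m_c-x)\,\varphi(\gamma_c+x)\,dx. \tag{6}$$
Each integral is a polynomial in the single affine function $D_c$. By Lemma 5, inequalities between such polynomials on $\mathcal Q_c$ remain true under $\tilde{\mathbb E}_c$.

**Lemma 6.** *For $N\ge10$ and $j\in\{6,7,8\}$, we have $\big|\sum_c\lambda_cm_c(\Delta m)_c\gamma_c^j\big|\le Ct^{j+1}$.*

*Proof.* Use (6) with $\varphi(z)=z^j$, for which $|\mathcal D(f)|\le C\zeta\le Ct^{j+1}$. Let $V_c=\sum_bU_{cb}|y_b|$. Then $|\gamma_c|,|D_c|\le V_c$ and $\sum_cV_c\le6A^2$. The $c$-th integral differs from $m_cD_c\gamma_c^j$ by at most
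$$(j|m_c|+2V_c)\,D_c^2\,(|\gamma_c|+|D_c|)^{j-1}\le C(|m_c|+V_c)\,\omega_c^2\max(t,\sigma_c)^{j-1}.$$
Now $\omega_c^2\max(t,\sigma_c)^{j-1}=t^{12}\max(t,\sigma_c)^{j-11}\le t^{j+1}$. Summing over $c$ proves the claim. ∎

These linear equations do not suffice when two rows nearly coincide. In that case we use the sign of the second-order terms in (6).

**Lemma 7.** *There is $K=K(B)\ge1$ such that, for $N$ large enough in terms of $B$, every row with $\sigma_a\ge Kt$ satisfies $\max_b|Q_{ab}-P_{ab}|\le\omega_a/128$.*

*Proof.* Let $n$ be a large integer and let $\beta\in(0,1/2)$ be small; both are chosen at the end. Put $K=\beta^{-5}$ and $\omega=\omega_a=t^6/\sigma_a^5$. We prove that, for every $b$,
$$|\Delta_{ab}|\le C\omega\big(n^{-1/2}+n\sqrt\beta\big). \tag{7}$$

*Step 1: separating distinct rows.* Choose $a'$ with $P_{aa'}=\sigma_a$, and let $E=\{a,a',b\}$, which has at most three elements. Let $m\in[1,2]^E$, extended by zero. Since $y\ge m$, we have $\gamma_a\ge\sigma_a$. Put $z_c=\gamma_c/\gamma_a$.

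Take the least $i\in\{0,1,2\}$ such that $(\beta^{i+1},\beta^i]$ contains none of the numbers $|z_c-1|$, $c\in E$. Define
$$E_0=\{c\in E:|z_c-1|\le\beta^{i+1}\},\qquad \varphi(z)=z^6\prod_{c\in E\setminus E_0}\Big(1+\frac{z-1}{1-z_c}\Big).$$
This polynomial has terms of degrees 6 to 8 only, and $\|\varphi\|\le9\beta^{-4}$. It vanishes at $z_c$ for $c\in E\setminus E_0$.

For $c\in E_0$, we have $|\varphi(z_c)-1|\le C\beta$. We also have $6A\sigma_c\ge\gamma_c\ge\sigma_a/2$, so $\omega_c\le C\omega$. Since $t^{j+1}/\gamma_a^j\le\omega/K$ for $j\ge6$, Lemma 6 gives
$$\Big|\sum_{c\in E_0}\lambda_cm_c(\Delta m)_c\Big|\le C\omega(\beta^{-4}/K+\beta)\le C\beta\omega. \tag{8}$$

The set $E_0$ contains $a$, so one choice of $E_0$ occurs on at least a quarter of the cube $[1,2]^E$. By the multivariate Remez inequality [18], a quadratic polynomial bounded by one in absolute value on such a subset has coefficients bounded by an absolute constant. So, for this $E_0$, every coefficient of the quadratic form in (8) is at most $C\beta\omega$ in absolute value.

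If $b=a$ or $b\notin E_0$, the coefficient of $m_am_b$ is $\lambda_a\Delta_{ab}$, and (7) follows. In the remaining case, we have
$$b\ne a,\qquad\omega_b\le C\omega,\qquad|\Delta_{bb}|\le C\beta\omega.$$

*Step 2: the remaining case.* Choose $W=C\omega\ge\omega$ such that $|D_a|\le W$ on $\mathcal Q_a$ and $|D_b|\le W$ on $\mathcal Q_b$ whenever $\|m\|_1\le2$. If $\varphi\ge0$ on $\mathbb R$, then $\int_0^Dx\varphi(\gamma+x)dx\ge0$ for every real $D$. Hence (6) gives
$$\sum_c\lambda_cm_c\tilde{\mathbb E}_c\int_0^{D_c}\varphi(\gamma_c+x)\,dx\ge\mathcal D(f). \tag{9}$$
We apply this twice. Since $W\ge t^6$, the right side is negligible both times.

First take $m=e_b$ and $\varphi(z)=(1-(z-\gamma_b)/W)^2$. The integral is at most $D_b-2D_b^2/(3W)$. Therefore $\tilde{\mathbb E}_bD_b^2\le C\beta\omega^2$.

Next take $m=e_b+\vartheta e_a$, where $|\vartheta|=\sqrt\beta$ and $\vartheta\Delta_{ab}\le0$. This changes $D_b$ by an affine function bounded by $\sqrt\beta\,W$, so we still have $\tilde{\mathbb E}_bD_b^2\le C\beta\omega^2$. Put
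$$h=\gamma_a-\gamma_b,\qquad H=|h|+W,\qquad\kappa(x)=(1-x^2/H^2)^n,\qquad\varphi(z)=(1-\kappa(z-\gamma_b))^2.$$
For $|x|\le W$, we have $\varphi(\gamma_b+x)\le nx^2/W^2$. So the integral for row $b$ is at most $nD_b^2/W$, and that row contributes at most $Cn\beta\omega$ to (9).

The integral for row $a$ differs from $D_a$ by at most
$$2\int_{-W}^W\kappa(h+x)\,dx\le CW/\sqrt n.$$
If $|h|\le2W$, this bound follows from $\kappa(x)\le e^{-nx^2/H^2}$ on $[-H,H]$ and $H\le3W$. Otherwise $|h+x|\ge H/3$, and the integrand is at most $e^{-n/9}$.

Since $\tilde{\mathbb E}_aD_a=\Delta_{ab}+\vartheta\Delta_{aa}$ and $|\Delta_{aa}|\le W$, inequality (9) yields
$$\sqrt\beta\,|\Delta_{ab}|\le C\omega\big(\beta+\sqrt{\beta/n}+n\beta\big).$$
This proves (7).

Finally, $Q-P=\Delta(I-P)$ and $\|I-P\|_1\le1+A$. Choosing $n$ large and then $\beta$ small proves the lemma. ∎

### C. Lemmas for Rows with Only Small Entries

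We now fix $K$ as in Lemma 7. Multiplying a test polynomial by a power of $q(S)$ contracts the higher tensors of $\mathcal L$ along the indicator of $S$. Contraction of a cumulant tensor along a vector of ones, with nonnegativity controlling the resulting weights, was used in [19] for rank estimation. Here we combine contractions of many orders so that the other rows in $S$ nearly cancel. This determines an entry up to a factor.

**Lemma 8.** *For all $\eta\in(0,1)$ and $M_0\ge1$, there is $M\ge M_0$ such that the following holds for large enough $N$. Both $M$ and the bound on $N$ depend only on $B,\eta,M_0$. Let $\sigma_a\le Kt$, let $b\in[d]$, and let $S_0\subseteq[d]$ have $|S_0|\le M_0/t$. Then some $S\supseteq S_0$ with $|S|\le M/t$ satisfies*
$$\Big|Q_{ab}-P_{ab}\,\frac{1-Q_a(S)}{1-P_a(S)}\Big|\le\eta t. \tag{10}$$

*Proof. Step 1: removing the other rows.* For $\nu\in(0,1)$, let
$$S=S_0\cup\{a,b\}\cup\{c:U_{ca}+U_{cb}>\nu t\}.$$
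Then $|S|\le M_\nu/t$, where $M_\nu=M_0+2+2A/\nu$. Put $s=q(S)$, which lies in $[0,\rho]$ on every $\mathcal Q_c$. For an integer $J$, put $\chi=1+s+\dots+s^J$.

We first record a perturbation bound. Let $H$ be a monomial of degree $i\le5$ in $q_a,q_b$. For a polynomial $g(s)=\sum_ng_ns^n$, put $[g]=\sum_n(n+1)|g_n|\rho^n$. Let $x_c=\max(1,\sigma_c/t)$. On $\mathcal Q_c$, each coordinate of $q/t$ is at most $2x_c$ and is within $x_c^{-5}$ of its value at $p_c$. Also, $s$ is within $M_\nu x_c^{-5}$ of $P_c(S)$. Replacing one affine factor at a time and using Lemma 5 gives
$$\big|\tilde{\mathbb E}_c[H(q/t)g(s)]-H(p_c/t)\,g(P_c(S))\big|\le CM_\nu[g]\,x_c^{i-5}. \tag{11}$$

Now let $H$ have degree $j\in\{2,\dots,5\}$, and take $f=t^{1-j}H\chi^{j-1}$. Euler's identity $q^T\nabla H=jH$ gives
$$\mathcal T_cf=(\partial_cH)(\chi q/t)+(j-1)\,t\,H(q/t)\,\chi^{j-2}\big[(1\{c\in S\}-s)\chi'-\chi\big]. \tag{12}$$
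The first term vanishes unless $c\in\{a,b\}$. We bound the contribution of the second term to $\mathcal D(f)$.

For $c\notin S$, Lemma 5 bounds it by $Ct^{1-j}(U_{ca}+U_{cb})^j\le C\nu(U_{ca}+U_{cb})$. Here $C$ does not depend on $J$, because $\chi(\rho)\le A$ and $\chi'(\rho)\le A^2$. These rows contribute at most $C\nu$ in total.

For $c\in S$, the bracket in (12) equals $-(J+1)s^J$, as we see by differentiating $(1-s)\chi=1-s^{J+1}$. By (11), these rows contribute at most $CM_\nu^2(J+1)^2\rho^J$ in total. Choose $J$ so that $M_\nu^2(J+1)^2\rho^J\le\nu$.

Finally, $\|f\|\le t^{-4}(J+1)^4(M_\nu/t)^{4J}$, so $\mathcal D(f)$ is negligible. Put $(u,v)=\chi\cdot(q_a,q_b)/t$, and let $(u_c,v_c)$ be its value at $q=p_c$. By linearity, every polynomial $H$ of degree at most five satisfies
$$\Big|\sum_{c\in\{a,b\}}\lambda_c\big(\tilde{\mathbb E}_c[\partial_cH(u,v)]-\partial_cH(u_c,v_c)\big)\Big|\le C\nu\|H\|. \tag{13}$$
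Here $\partial_a,\partial_b$ act on the first and second argument. If $a=b$, there is one variable and one summand.

*Step 2: the two remaining rows.* We show that $\tilde{\mathbb E}_a(v-v_a)^2$ can be made arbitrarily small. Choose a small $\nu_1$ and put $K_1=M_{\nu_1}/\nu_1$.

Suppose first that $a=b$ or $\sigma_b\ge K_1t$, and use $\nu=\nu_1$. If $a=b$, take $H=v^2$ and $H=v^3$. If $a\ne b$, take $H=uv$ and $H=uv^2$; by (11), row $b$ then contributes at most $CM_{\nu_1}/K_1=C\nu_1$ to (13). In both cases, $|\tilde{\mathbb E}_av^i-v_a^i|\le C\nu_1$ for $i=1,2$. As $v_a\le AK$, we get $\tilde{\mathbb E}_a(v-v_a)^2\le C\nu_1$.

Suppose next that $a\ne b$ and $\sigma_b<K_1t$, and use a smaller value $\nu=\nu_2$. The constants in $O(\cdot)$ below depend on $B$ and $K_1$, but not on $\nu_2$ or $J$. By Lemma 5, the pseudo-moments of $(u,v)$ up to order six are $O(1)$ in rows $a$ and $b$.

Put $z=v-v_b$ and $h=v_a-v_b$. Taking $H=z^3$ in (13) gives $\tilde{\mathbb E}_bz^2=O(\nu_2)$. For $H=uz^i$ with $i=2,3,4$, row $b$ therefore contributes $O(\sqrt{\nu_2})$, by Cauchy–Schwarz. Hence
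$$\tilde{\mathbb E}_az^i=h^i+O(\sqrt{\nu_2}),\qquad i=2,3,4.$$
Since $h(z-h)=(z^2-h^2)-(z^2-hz)$, it follows that
$$h^2\,\tilde{\mathbb E}_a(z-h)^2\le2\tilde{\mathbb E}_a(z^2-h^2)^2+2\tilde{\mathbb E}_a(z^2-hz)^2=O(\sqrt{\nu_2}).$$
We also have $\tilde{\mathbb E}_a(z-h)^2\le4h^2+O(\sqrt{\nu_2})$. Use the first bound if $h^2\ge\nu_2^{1/4}$, and the second otherwise. This gives $\tilde{\mathbb E}_a(v-v_a)^2=O(\nu_2^{1/4})$.

*Step 3: conclusion.* We have
$$t(1-s)v=(1-s^{J+1})q_b,\qquad tv_a=P_{ab}\,\frac{1-P_a(S)^{J+1}}{1-P_a(S)},$$
and $q_b\le(K+1)t$ on $\mathcal Q_a$. So the left side of (10) is at most
$$t\,\big|\tilde{\mathbb E}_a[(1-s)(v-v_a)]\big|+Ct\rho^J\le t\big(\tilde{\mathbb E}_a(v-v_a)^2\big)^{1/2}+Ct\nu.$$
Choose $\nu_1$, and then $\nu_2$, so that this is at most $\eta t$ in both cases. Take $M=M_{\nu_2}$. ∎

The set $S$ in (10) depends on $b$. To remove the factor, we find a range of entry sizes that carries little of the mass of row $a$.

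**Lemma 9.** *For $N$ large enough in terms of $B$, every row with $\sigma_a\le Kt$ satisfies $\max_b|Q_{ab}-P_{ab}|\le\omega_a/128$.*

*Proof.* Fix a small $\theta\in(0,1)$ and set $\alpha_1=1$. For $i=1,\dots,\lceil2/\theta\rceil$, apply Lemma 8 with $\eta=\theta\alpha_i$ and $M_0=2/\alpha_i$. Call the resulting constant $M_i$, and set $\alpha_{i+1}=\theta/M_i<\alpha_i$. Take $N$ large enough for these finitely many applications.

Let $w_b=P_{ab}+Q_{ab}\ge0$, so that $w([d])\le2$. The sets $S_i=\{b:w_b\ge\alpha_it\}$ increase with $i$, and $|S_i|\le2/(\alpha_it)$. By the pigeonhole principle, $w(S_{i+1}\setminus S_i)\le\theta$ for some $i\le\lceil2/\theta\rceil$. Fix this $i$ and put
$$\xi=\frac{1-Q_a(S_i)}{1-P_a(S_i)}.$$
For any $b$, the set $S\supseteq S_i$ provided by Lemma 8 satisfies
$$w(S\setminus S_i)\le\theta+|S|\,\alpha_{i+1}t\le2\theta.$$
The denominators are at least $1/A$, so the ratio in (10) is within $C\theta$ of $\xi$. Therefore
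$$|Q_{ab}-\xi P_{ab}|\le\theta\alpha_it+C\theta P_{ab}\qquad\text{for all }b. \tag{14}$$
Summing over $b\in S_i$ gives $|Q_a(S_i)-\xi P_a(S_i)|\le C\theta$. By the definition of $\xi$, the left side equals $|1-\xi|$. Substituting in (14) and using $P_{ab}\le Kt$ gives $|Q_{ab}-P_{ab}|\le CK\theta t$. Since $\omega_a\ge t/K^5$, a small enough $\theta$ proves the lemma. ∎

## IV. The Main Theorem

Fix $N=N(B)\ge10$ large enough for Lemmas 7 and 9. Algorithm 1 collects the steps of the two preceding sections.

> **Algorithm 1: Network recovery from binned counts**
>
> **Input:** binned counts on $[0,T)$, and $B,\tau,\epsilon,\delta$
>
> **Output:** an estimate $\hat G$
>
> 1) Set $\epsilon'=\epsilon/(4B^3)$ and $\zeta=(\epsilon'/2)^N$. Compute $\lambda$, $U$ and $\hat{\mathcal L}$ as in Lemma 4.
> 2) Set $\mathcal I_{ab}=[0,U_{ab}]$ for all $a,b$.
> 3) Perform $\lceil\log_2(1/\epsilon')\rceil$ rounds of tightening under the constraints (4).
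> 4) Let $\hat P_{ab}$ be the left endpoint of $\mathcal I_{ab}$, and return $\hat G_{ab}=\lambda_a\hat P_{ab}/\lambda_b$.

If one of the convex programs fails to return a solution within its time bound, the algorithm returns zero.

**Theorem 10.** *For every $B\ge2$ there is a constant $C=C(B)$ with the following property. Consider any Hawkes process on $d$ types that satisfies (1), with bin width and mean delays at most $\tau$, where $\tau\ge1$. Let $\epsilon,\delta\in(0,1/2]$ and*
$$T\ge(\tau/\epsilon)^C\log(2d/\delta).$$
*Then, with probability at least $1-\delta$, Algorithm 1 returns $\hat G$ with*
$$\|\hat G-G\|_{\max}\le\epsilon.$$
*For fixed $B$, its running time is polynomial in $d$, $\tau/\epsilon$, $\log(1/\delta)$ and the length of the input.*

We note three consequences.

- If every nonzero entry of $G$ exceeds $2\epsilon$, thresholding $\hat G$ at $\epsilon$ recovers the Granger causality graph exactly, including its cycles and self-loops.
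- Running the algorithm with $\epsilon/d$ in place of $\epsilon$ estimates $G$ to within $\epsilon$ in the Frobenius and spectral norms. The running time and observation length remain polynomial, also for dense networks.
- When all delays are zero and $G$ is acyclic, the bins are independent samples from the instantaneous model of [10]. That model can therefore be learned efficiently under (1), without faithfulness.

### A. The Proof of Theorem 10

Since $\zeta$ is polynomial in $\epsilon$, Lemma 4 applies when $C$ is large enough. We work on its event, and we again distinguish $P^\circ$ from $P$.

The initial intervals lie in $[0,1]$ and contain the entries of $P^\circ$, so they are $1$-tight. Suppose that the intervals are $t$-tight before a round, where $t\ge\epsilon'$. Then $\zeta\le(t/2)^N$. By Lemmas 7 and 9, every feasible value of $\tilde{\mathbb E}_a[q_b]$ is within $\omega_a(t)/128$ of $P^\circ_{ab}$. Also, $\zeta\le t^6/128\le\omega_a(t)/128$. So every point of the new interval is within
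$$\omega_a(t)/64\le\omega_a(t/2)$$
of $P^\circ_{ab}$, which means that the new intervals are $(t/2)$-tight.

After the last round, $\|\hat P-P^\circ\|_{\max}\le\epsilon'$, and hence $\|\hat P-P\|_{\max}\le\epsilon'+\zeta$. Moreover, $|\lambda_a/\lambda_b-\Lambda_a/\Lambda_b|\le2B^3\zeta$. Since $G_{ab}=\Lambda_aP_{ab}/\Lambda_b$, we conclude that
$$\|\hat G-G\|_{\max}\le B^2(\epsilon'+\zeta)+2B^3\zeta\le\epsilon.$$
The first step takes polynomial time by Lemma 4, and so does each round by Section III-A. ∎

### B. The Necessity of the Logarithmic Factor

A standard application of Fano's inequality shows that the dependence on $d$ cannot be improved.

**Lemma 11.** *Let $B\ge2$, $d\ge6$ and $\epsilon\le1/3$. Suppose an estimator has $\|\hat G-G\|_{\max}\le\epsilon$ with probability at least $1/2$ for every process in Theorem 10. Then $T\ge\log((d-1)/4)/(36\epsilon^2)$.*

*Proof.* Take $\mu=\mathbf 1$, delays uniform on $[0,1]$, and $G=3\epsilon\,e_ae_1^T$ for $a\in\{2,\dots,d\}$. These processes satisfy (1), and a successful estimate identifies $a$. Reveal all event times in $[0,T)$, together with the type-1 events in $[-1,0)$.

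Given the type-1 events, type $a$ is a Poisson process with intensity $1+3\epsilon X_s$, where $X_s\sim\mathrm{Poisson}(1)$ counts the type-1 events in $(s-1,s]$. Since $x\log x-x+1\le(x-1)^2$, the Kullback–Leibler divergence from the process with $G=0$ is at most $9\epsilon^2T\,\mathbb EX_s^2=18\epsilon^2T$. Fano's inequality gives $18\epsilon^2T+\log2\ge\frac12\log(d-1)$. ∎

## V. Future Work

The exponent $C(B)$ produced by our proof is very large, and we do not claim that Algorithm 1 is practical. We have not determined the best powers of $\epsilon$ and $\tau$, or whether they can be made independent of $B$. The latter question matters for nearly critical networks. It would also be useful to allow types with zero baseline rate, unobserved types and inhibition.
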